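# Linearly Separating Many Subspaces with One Nonlinear Layer: Optimal Widths for Random and Trained Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yaras, Wang and Qu showed that a Gaussian layer with quadratic activation makes $K$ linearly independent $r$-dimensional subspaces one-vs-all linearly separable. Their width is about $K^3r^3/\sin^2\phi$, where $\phi$ is the smallest angle between a subspace and the span of the others. We determine how far this can be improved. For $r\ge3$, the worst-case width is, up to absolute constants,
$$\min\Big\{Kr^2,\ \frac r\gamma\big(r+\log(1+\gamma K)\big)\Big\},\qquad \gamma=\sin\phi .$$
The same formula holds without linear independence, with $\gamma=\sin^2\theta$ for the smallest pairwise angle $\theta$. We then allow arbitrary weights, biases and continuous activations, and show that the optimal worst-case width is $\Theta(r\min\{K,r\})$. This lower bound already holds at constant pairwise angles. At such angles, and for $r\le K\le e^r$, training the layer or changing its activation improves the worst-case width by at most a constant factor.

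## 1 Introduction

Unions of subspaces are a simple model in which to ask how a nonlinear layer makes classes linearly separable. Each class is an infinite set of low dimension, and no hyperplane separates two classes in the input space. Classification problems often have many classes, so the dependence of the width on their number matters as much as its dependence on their dimension.

**Random layers on general data.** Dirksen et al. [8] and Ghosal et al. [10] proved that random ReLU networks separate bounded sets at positive distance. Their widths can be exponential in the intrinsic dimension. Liu and Yang [15] recently treated unions of convex sets using two random layers. All three works assume a positive distance between classes, which subspaces do not have.

**Random layers on subspaces.** Xu et al. [21] proved that a Gaussian quadratic layer of width $O(r^3\sin^{-2}\theta\,\log(r/\delta))$ separates two subspaces with probability $1-\delta$. For $K$ classes, they enclose $K-1$ of them in one larger subspace. This requires linear independence and costs a factor $K^3$. We know of no better multiclass guarantee, and of no lower bound that grows with $K$.

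### 1.1 Our Contributions

> *At fixed pairwise angles, a Gaussian quadratic layer needs worst-case width $\Theta(r^2+r\log K)$. The best possible layer needs $\Theta(r\min\{K,r\})$.*

Theorems 3.1 and 3.2 determine the Gaussian width jointly in $r$, $K$ and the angle, with no logarithmic gap. Theorem 3.3 determines the width when the weights and activations may depend on the subspaces.

### 1.2 Notation and Paper Organization

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Sym}_r$ for the real symmetric $r\times r$ matrices with the trace inner product.

**Organization.** Section 2 sets up the problem. Section 3 states the results and sketches the proofs. Sections 4 and 5 discuss related work and open questions. Appendix A collects tools, and Appendices B–D contain the full proofs.

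## 2 Preliminaries

### 2.1 Assumptions on Input Data

**Assumption 1.** The classes are $K\ge2$ subspaces $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^d$ of dimension $r$, any two of which meet only at $0$. We call them an *arrangement*.

The smallest principal angle between two subspaces is given by
$$\sin\angle(\mathcal S,\mathcal S')=\min\{\operatorname{dist}(u,\mathcal S'):u\in\mathcal S,\ \|u\|=1\}.$$

**Definition 2.1.** The *pairwise angle* and the *span angle* of an arrangement are
$$\theta=\min_{j\ne k}\angle(\mathcal S_j,\mathcal S_k),\qquad \phi=\min_k\angle\Big(\mathcal S_k,\sum_{j\ne k}\mathcal S_j\Big).$$

Assumption 1 says that $\theta>0$. The stronger condition $\phi>0$ is linear independence, and it forces $Kr\le d$.

### 2.2 Linear Separability via One Nonlinear Layer

A *layer of width $D$* is a map
$$f(x)=\big(\sigma_n(\langle w_n,x\rangle)\big)_{n=1}^D,$$
where $w_n\in\mathbb R^d$ and the functions $\sigma_n:\mathbb R\to\mathbb R$ are continuous. Biases can be absorbed into the $\sigma_n$. We write $W$ for the matrix with rows $w_n$. The layer is *quadratic* if every $\sigma_n(s)=s^2$. It is *Gaussian quadratic* if, in addition, the $w_n$ are independent $\mathcal N(0,I_d)$ vectors.

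**Problem 1.** How large must $D$ be so that, for each $k$, some $v\in\mathbb R^D$ satisfies
$$v^\top f>0\ \text{ on }\mathcal S_k\setminus\{0\},\qquad v^\top f<0\ \text{ on }\bigcup_{j\ne k}\mathcal S_j\setminus\{0\}\,?$$

When this holds, we say that $f$ *separates* the arrangement. This is the one-vs-all notion of [21].

## 3 Theoretical Results

### 3.1 Main Results: Gaussian Weights

For $\gamma\in(0,1]$, define
$$\Psi=\Psi(r,K,\gamma)=\min\Big\{Kr^2,\ \frac r\gamma\big(r+\log(1+\gamma K)\big)\Big\}.$$

**Theorem 3.1 (Upper bound).** *Suppose that $\sin^2\theta\ge\gamma$ or $\sin\phi\ge\gamma$. If $D\ge C\Psi$, a Gaussian quadratic layer separates the arrangement with probability at least $1-e^{-cD}$.*

**Theorem 3.2 (Matching lower bound).** *Let $r\ge3$, $K\ge2$, $\gamma\in(0,1]$ and $d\ge(K+1)r$. There is an arrangement with both $\sin^2\theta\ge\gamma$ and $\sin\phi\ge\gamma$ such that, for every $D\le c\Psi$, a Gaussian quadratic layer fails to separate it with probability at least $3/4$.*

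**Comparison with [21].** The multiclass corollary of [21] uses the angle between a subspace containing $\mathcal S_k$ and one containing the other classes. Its minimum over $k$ is at most $\phi$. When $d>2(K-1)r$, equality is obtained by padding $\mathcal S_k$ with directions orthogonal to all classes. That corollary therefore gives width $O(K^3r^3\sin^{-2}\phi\,\log(Kr/\delta))$. Under the same hypotheses, the optimal order at constant failure probability is $\Psi(r,K,\sin\phi)$.

**Number of classes.** The width grows linearly in $K$ until $K$ reaches $1/\gamma$, and logarithmically afterwards.

**Angles.** For $K\le1/\gamma$, the angle does not affect the order of the width. For $K\ge1/\gamma$ it does, and the two angles have different exponents. The cost is $1/\sin\phi$ for the span angle and $1/\sin^2\theta$ for the pairwise angle.

### 3.2 Extension to Arbitrary Weights and Activations

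**Theorem 3.3 (Optimal width of any layer).** *There is an absolute constant $\theta_0>0$ such that the following hold for all $r\ge1$ and $K\ge2$.*

*(a) Every arrangement is separated by a quadratic layer of width $r\min\{K,2r+1\}$.*

*(b) For some $d$, there is an arrangement in $\mathbb R^d$ with $\theta\ge\theta_0$ such that every layer separating it has width at least $r\min\{K,r\}/5000$. This remains true if each pair of classes only needs to be separated by its own affine classifier.*

**What training can gain.** Let $r\ge3$, and compare worst-case widths over arrangements with $\theta\ge\theta_0$.

| Number of classes | Gaussian quadratic layer | Best layer |
|---|---|---|
| $2\le K\le r$ | $\Theta(r^2)$ | $\Theta(Kr)$ |
| $r\le K\le e^r$ | $\Theta(r^2)$ | $\Theta(r^2)$ |
| $K\ge e^r$ | $\Theta(r\log K)$ | $\Theta(r^2)$ |

Part (b) also covers networks that predict the largest of $K$ affine scores, since differences of scores separate pairs.

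**Linear dependence is essential in (b).** Independent subspaces can be mapped linearly and simultaneously onto the subspaces $\{(a,ka):a\in\mathbb R^r\}$. For small $\varepsilon>0$, the form $\varepsilon\|a\|^2-\|b-ka\|^2$ separates the $k$th one. It is a combination of $\|a\|^2$, $\|b\|^2$ and $\|a+b\|^2$, so $3r$ trained neurons suffice.

### 3.3 Proof Sketches

**Theorem 3.1.** Failure produces a nonzero matrix in a certain cone whose quadratic form vanishes at every $w_n$. Either angle condition confines the off-diagonal block of the normalized matrix to a small convex hull. The small-ball method then rules out all such matrices.

**Theorem 3.2.** We surround one class with pairs of classes at distance about $t=\sqrt\gamma$, on opposite sides. A separating form must have its order-$t$ variation dominated by its order-$t^2$ variation along every pair. A Gram matrix estimate shows that each of the first $c/\gamma$ pairs costs order $r^2$ neurons. A change of measure gives the logarithmic term.

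**Theorem 3.3.** For a pair of subspaces, any continuous activation can be replaced by the quadratic. A quadratic form that changes sign between two suitably placed subspaces vanishes identically on a subspace between them. This intermediate subspace solves a Riccati equation, and it locates the pair to constant accuracy. Locating $m\le r$ pairs involves order $mr^2$ coordinates, while the network has $O(rD)$ relevant parameters. Counting sign patterns on the variety of solutions gives $D\ge cmr$.

## 4 Related Works

**Ellipsoid fitting.** An ellipsoid can be fitted through $cr^2$ Gaussian points in $\mathbb R^r$. This was proved in [2], and independently by Hsieh, Kothari, Potechin and Xu and by Tulsiani and Wu. The sharp threshold $r^2/4$ is now known [7, 12, 16]. An $\Omega(r^2)$ bound for Gaussian weights and two orthogonal classes follows immediately, and we use it as a base case. These results do not address the growth in $K$ and $1/\gamma$, or trained weights.

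**Compressive classification.** The rare eclipse problem [3] and the bounds of Reboredo et al. [17] concern linear measurements of the input. Our upper bound can be viewed as a rare eclipse theorem after the lift $x\mapsto xx^\top$. It uses Mendelson's small-ball method, which was applied to rank-one measurements in [13, 18]. The expression $\gamma^{-1}\log(1+\gamma K)$ has the form found by Alon and Klartag [1] in dimension reduction.

**Lower bounds for networks.** Counting sign patterns to prove approximation lower bounds goes back to Warren [20]. We use the refinement for varieties due to Basu, Pollack and Roy [5]. Our reduction to quadratic activations uses the classical fact that projections of an elliptical law are governed by a quadratic form. The same fact underlies the Cramér–Wold theorem of [9].

## 5 Conclusion

We have determined, up to absolute constants, the worst-case width for separating $K$ subspaces with a Gaussian quadratic layer ($r\ge3$) and with an arbitrary layer.

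**Future work.** As in [21], the results concern strict separation and give no margin. Theorem 3.2 does not cover $r\le2$ or other activations. The leading constants also remain open.

## References

1. N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.
2. A. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.
3. A. Bandeira, D. Mixon, B. Recht. Compressive classification and the rare eclipse problem. arXiv:1404.3203.
4. D. Bartl, S. Mendelson. Random embeddings with an almost Gaussian distortion. Adv. Math., 2022.
5. S. Basu, R. Pollack, M.-F. Roy. On the Betti numbers of sign conditions. Proc. AMS, 2005.
6. P. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. arXiv:1705.10696.
7. S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.
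8. S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk. The separation capacity of random neural networks. JMLR, 2022.
9. R. Fraiman, L. Moreno, T. Ransford. A Cramér–Wold theorem for elliptical distributions. J. Multivariate Anal., 2023.
10. P. Ghosal, S. Mahankali, Y. Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716.
11. D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom., 1987.
12. F. Koehler, Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.
13. R. Kueng, H. Rauhut, U. Terstiege. Low rank matrix recovery from rank one measurements. Appl. Comput. Harmon. Anal., 2017.
14. P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford, 1995.
15. Y. Liu, J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211.
16. T. Misiakiewicz, G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.
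17. H. Reboredo, F. Renna, R. Calderbank, M. Rodrigues. Bounds on the number of measurements for reliable compressive classification. IEEE Trans. Signal Process., 2016.
18. J. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*, 2015.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
20. H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
21. A. S. Xu, C. Yaras, P. Wang, Q. Qu. Linearly separable features in shallow nonlinear networks: width scales polynomially with intrinsic data dimension. arXiv:2501.02364.

## Appendix A. Supporting Results

We use standard net estimates, Bernstein's inequality, the Sudakov–Fernique inequality and norm bounds for random matrices as in [19].

### A.1 A Certificate of Nonseparability

**Lemma A.1.** *Let $\mathcal X,\mathcal X'$ be finite unions of nonzero subspaces. Suppose that no form $\sum_nv_n\langle w_n,x\rangle^2$ is positive on $\mathcal X\setminus\{0\}$ and negative on $\mathcal X'\setminus\{0\}$. Then*
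$$w_n^\top Aw_n=w_n^\top Bw_n\quad\text{for all }n,$$
*for some $A,B$, not both zero, that are finite sums of matrices $uu^\top$ with $u\in\mathcal X$ and $u\in\mathcal X'$, respectively.*

*Proof.* Let $f$ be the quadratic layer. Consider the vectors $f(u)$ for unit $u\in\mathcal X$, and $-f(u)$ for unit $u\in\mathcal X'$. They form a compact set on which no linear functional is everywhere positive. Its convex hull therefore contains $0$. A convex combination representing $0$ gives $A$ and $B$. ∎

### A.2 Gaussian Polynomials

If $p$ is a polynomial of degree at most $k$ in Gaussian variables, hypercontractivity gives $\|p\|_{L^q}\le(q-1)^{k/2}\|p\|_{L^2}$ for $q\ge2$. For $k\le4$, it follows that
$$\mathbb P\big(|p|\ge\tfrac12\|p\|_{L^2}\big)\ge c_0,\qquad \mathbb P(p\ge\mathbb Ep)\ge c_0. \tag{1}$$
The first bound is the Paley–Zygmund inequality. For the second, a nonzero centered variable $X$ satisfies $\mathbb P(X>0)\ge\|X\|_{L^1}^2/(4\|X\|_{L^2}^2)$ and $\|X\|_{L^1}\ge\|X\|_{L^2}^3/\|X\|_{L^4}^2$.

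Let $g\sim\mathcal N(0,I_r)$ with $r\ge3$, possibly dependent on $p$. Then
$$\mathbb E\big[p^2/\|g\|^2\big]\le C\,\mathbb E[p^2]/r. \tag{2}$$
This follows from Hölder's inequality with exponents $5$ and $5/4$, since $\mathbb E\|g\|^{-5/2}=2^{-5/4}\Gamma(\frac r2-\frac54)/\Gamma(\frac r2)\le Cr^{-5/4}$.

### A.3 Results from the Literature

**(F1) Small-ball method** [18, Proposition 5.1]. Let $\xi_1,\dots,\xi_D$ be iid random vectors, and let $\varepsilon_n$ be independent random signs. Suppose that $\mathbb P(|\langle\xi_1,u\rangle|\ge\frac12)\ge c_0$ for all $u\in\mathcal T$. For $s>0$, with probability at least $1-e^{-s^2/2}$,
$$\inf_{u\in\mathcal T}\Big(\sum_n\langle\xi_n,u\rangle^2\Big)^{1/2}\ge\frac{c_0\sqrt D-s}4-2\,\mathbb E\sup_{u\in\mathcal T}\Big\langle \frac1{\sqrt D}\sum_n\varepsilon_n\xi_n,u\Big\rangle .$$

**(F2) Localized Gaussian width** [6, Proposition 1]. Let $\mathcal P$ be the convex hull of $M\ge2$ points in the Euclidean unit ball, and let $g$ be standard Gaussian. For $0<s\le1$,
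$$\mathbb E\sup_{u\in\mathcal P,\ \|u\|\le s}\langle g,u\rangle\le4\sqrt{\max\{1,\log(4eMs^2)\}}.$$

**(F3) Gram matrices** ([4], in the form of [2, Corollary 3.1]). Let $\Xi$ have iid symmetric isotropic columns $\xi_1,\dots,\xi_D\in\mathbb R^q$, with $\|\langle\xi_1,u\rangle\|_{L^k}\le k\|u\|$ for all $u$ and all $k\ge2$. Suppose that $\max_n|\|\xi_n\|^2/q-1|\le0.1$ with probability at least $1-\eta$. Then, with probability at least $1-\eta-2e^{-cD}-1/D$,
$$\|q^{-1}\Xi^\top\Xi-I\|\le0.2+C\big(\sqrt{D/q}+D/q\big).$$

**(F4) Ellipsoid fitting** [2, Theorem 1.2]. Let $r\ge r_0$ and $D\le cr^2$, and let $x_1,\dots,x_D$ be independent $\mathcal N(0,I_r)$ vectors. With probability at least $0.9$, some $A\succeq0$ satisfies $x_n^\top Ax_n=1$ for all $n$.

**(F5) The $\varepsilon$-net theorem** [11]. Consider a family of sets of VC dimension at most $D$. With probability at least $0.9$, a sample of $CD/\eta^2$ or more iid points meets every member of probability at least $\eta$.

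**(F6) Riccati and Lyapunov equations** [14]. For $A,B\succ0$ and any real square $F$ of the same size, the equation $GAG+GF+F^\top G=B$ has a solution $G\succ0$.

Call $T$ *positive stable* if all its eigenvalues have positive real part. This holds if $T^\top G+GT\succ0$ for some $G\succ0$. If $T$ is positive stable, the map $G\mapsto T^\top G+GT$ is invertible on $\mathrm{Sym}_r$, and the preimage of $I$ is positive definite.

**(F7) Sign patterns on a variety** [5]. Let $\mathcal Z\subset\mathbb R^n$ be a real algebraic set of real dimension $P$, defined by polynomials of degree at most $k$. Any $s$ polynomials of degree at most $k$ realize at most
$$k(2k-1)^{n-1}\sum_{j=0}^P4^j\binom sj$$
sign vectors in $\{-1,0,1\}^s$ on $\mathcal Z$.

### A.4 Two Gram Matrix Estimates

**Lemma A.2.** *There are constants $c_1\in(0,1]$ and $m_0$ with the following property. Let $m\ge m_0$ and $D\le c_1mr^2$. Let $z_1,\dots,z_m\sim\mathcal N(0,I_r)$, and let $\bar x$ be uniform on the sphere of radius $\sqrt r$, all independent. Let $\xi_1,\dots,\xi_D$ be iid copies of one of the vectors*
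$$\text{(I)}\ \ \Big(\tfrac12(\bar xz_j^\top+z_j\bar x^\top)\Big)_{j\le m},\qquad \text{(II)}\ \ \Big(\tfrac1{\sqrt2}(z_jz_j^\top-I)\Big)_{j\le m}.$$
*With probability at least $0.99$, every $v\in\mathbb R^D$ satisfies*
$$\tfrac14mr^2\|v\|^2\le\Big\|\sum_nv_n\xi_n\Big\|^2\le2mr^2\|v\|^2.$$

*Proof.* We may take $D=\lfloor c_1mr^2\rfloor$, since the conclusion survives deleting columns. Both vectors are isotropic in $(\mathrm{Sym}_r)^m$, which has dimension $q=mr(r+1)/2$. Multiplying the columns by independent signs makes them symmetric and preserves the singular values.

Hypercontractivity gives the moment condition of (F3) for (II). For (I), write a standard Gaussian vector as $\rho\bar x$, with $\rho$ independent of $\bar x$. Since $\|\rho\|_{L^k}\ge1$ for $k\ge2$, replacing $\bar x$ by $\rho\bar x$ can only increase these moments, and it preserves the variance. Hypercontractivity applies again.

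The two squared norms are
$$\tfrac12\sum_j\big(r\|z_j\|^2+\langle\bar x,z_j\rangle^2\big),\qquad \tfrac12\sum_j\big(\|z_j\|^4-2\|z_j\|^2+r\big).$$
Given $\bar x$, each is a Gaussian polynomial with mean $q$ and variance at most $Cmr^3$. Its sixth central moment gives $\mathbb P(|\|\xi_n\|^2/q-1|>0.1)\le C/(mr)^3$. Thus (F3) applies with $\eta=C/m^2$. Choose $c_1$ so that its error bound is at most $1/2$, and then choose $m_0$ large. ∎

## Appendix B. Proof of Theorem 3.1

The inequalities $\log K\le K-1$ and $\log K\le\log(1+\gamma K)+1/\gamma-1$ give
$$r(r+\log K)\le\Psi. \tag{3}$$
Restrict to the span of the classes, so that $d\le Kr$. Fix $k$, and choose orthonormal coordinates in which $\mathcal S_k=\mathbb R^r\times\{0\}$. Write $w_n=(x_n,z_n)$, and split matrices into the corresponding blocks.

### B.1 Conditions for Linear Separability

Let $\mathcal T$ be the set of matrices $Q=\sum_iu_iu_i^\top-A$ such that:

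- the sum is finite, and $u_i=(a_i,b_i)\in\bigcup_{j\ne k}\mathcal S_j$;
- $A\succeq0$ has range in $\mathcal S_k$;
- $\mathbb E(w_1^\top Qw_1)^2=(\operatorname{tr}Q)^2+2\|Q\|_F^2=1$.

Suppose that class $k$ cannot be separated. The matrix $B-A$ from Lemma A.1 is nonzero, because $u_i\ne0$ implies $b_i\ne0$. After rescaling, we obtain $Q\in\mathcal T$ with $w_n^\top Qw_n=0$ for all $n$.

Every $Q\in\mathcal T$ has $Q_{12}=\sum_ia_ib_i^\top$ and $Q_{22}=\sum_ib_ib_i^\top$. We claim that
$$\sum_i\|b_i\|^2\le2\sqrt r,\qquad \sum_i\|a_i\|^2\le\frac{2\sqrt r}\gamma. \tag{4}$$
The first sum equals $\operatorname{tr}Q-\operatorname{tr}Q_{11}$, which is at most $1+\sqrt r$.

If $\sin^2\theta\ge\gamma$, then $\|a_i\|^2\le\|b_i\|^2/\gamma$, and the second bound follows.

If $\sin\phi\ge\gamma$, every $(a,b)\in\sum_{j\ne k}\mathcal S_j$ satisfies $\|a\|\le\|b\|/\gamma$. So $a=\Gamma b$ on this span, for a single matrix $\Gamma$ with $r$ rows and $\|\Gamma\|\le1/\gamma$. Hence
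$$\sum_i\|a_i\|^2=\sum_ia_i^\top\Gamma b_i=\langle\Gamma,Q_{12}\rangle\le\|\Gamma\|_F\le\sqrt r/\gamma .$$
This proves (4).

### B.2 Bounding the Mean Width

Let $H=D^{-1/2}\sum_n\varepsilon_n(w_nw_n^\top-I)$. For $\xi_n=w_nw_n^\top$, the process in (F1) is
$$D^{-1/2}\Big(\sum_n\varepsilon_n\Big)\operatorname{tr}Q+\langle H_{11},Q_{11}\rangle+\langle H_{22},Q_{22}\rangle+2\langle H_{12},Q_{12}\rangle .$$
We show that each term has expected supremum at most $C\sqrt\Psi$. The first contributes at most $1$. The second contributes at most $\mathbb E\|H_{11}\|_F\le\sqrt{r(r+1)}$.

**Third term.** Let $\mathcal E_j$ be the projection of $\mathcal S_j$ onto $\mathcal S_k^\perp$. Take $1/4$-nets of the unit spheres of the $\mathcal E_j$, with at most $K9^r$ points in total. Bernstein's inequality and $D\ge r+\log K$ give
$$\mathbb E\max_{j\ne k}\ \sup_{b\in\mathcal E_j,\ \|b\|=1}|b^\top H_{22}b|\le C\sqrt{r+\log K}.$$
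By (4) and (3), this term contributes at most $C\sqrt\Psi$.

**Fourth term.** By (4) and Cauchy–Schwarz, $\sum_i\|a_i\|\|b_i\|\le2\sqrt{r/\gamma}$. An $r$-dimensional unit ball lies in twice the convex hull of a $1/2$-net of its sphere, and such a net can have at most $5^r$ points. Therefore
$$Q_{12}\in\Lambda\mathcal P,\qquad \Lambda=8\sqrt{r/\gamma},$$
where $\mathcal P$ is the convex hull of at most $K25^r$ fixed matrices of unit Frobenius norm.

Also $\|Q_{12}\|_F\le1$. For a standard Gaussian matrix $G$, (F2) with $s=1/\Lambda$ gives
$$\mathbb E\sup_{Q\in\mathcal T}\langle G,Q_{12}\rangle\le C\sqrt{\frac r\gamma\big(r+\log(1+\gamma K)\big)}.$$
The left side is also at most $\mathbb E\|G\|_F\le\sqrt{Kr^2}$. It is thus at most $C\sqrt\Psi$.

Given the $x_n$ and $\varepsilon_n$, the matrix $H_{12}$ has the law of $\Sigma^{1/2}G$, where $\Sigma=D^{-1}\sum_nx_nx_n^\top$. By Sudakov–Fernique, replacing $G$ with $H_{12}$ costs at most a factor $\mathbb E\|\Sigma\|^{1/2}\le1+\sqrt{r/D}\le2$.

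### B.3 Final Result

The hypothesis of (F1) holds by (1). Take $s=c_0\sqrt D/2$. For $D\ge C\Psi$, the infimum in (F1) is positive with probability at least $1-e^{-c_0^2D/8}$. On that event, class $k$ is separated. Since $\log K\le\Psi$, a union bound over $k$ finishes the proof. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 The Arrangements

A nonzero vector $u\in\mathbb R^{K+1}$ defines the class $u\otimes\mathbb R^r\subset\mathbb R^{(K+1)r}$. The pairwise and span angles of such classes equal those of the lines $\mathbb Ru$.

The *orthogonal arrangement* uses $K$ orthonormal vectors, so $\theta=\phi=\pi/2$.

For the *star arrangement*, let $K\ge3$, $t\in(0,1]$ and $J=\lfloor(K-1)/2\rfloor\ge K/4$. Take orthonormal vectors $e_0,\dots,e_J,g_0,\dots,g_J$, and set
$$u_0=e_0+t^2g_0,\qquad u_j^\pm=e_0\pm te_j+t^2g_j\quad(1\le j\le J).$$
If $K$ is even, add a unit vector orthogonal to all of these. We claim that
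$$\sin\phi\ge t^2/3,\qquad \sin^2\theta\ge t^2/3. \tag{5}$$

All the vectors have squared norm at most $3$. The vector $g_0$ is orthogonal to all of them except $u_0$. Similarly, $g_j\pm te_j$ is orthogonal to all except $u_j^\pm$. The exceptional inner products are $t^2$ and $2t^2$. This proves the first bound.

For a pair containing exactly one of $u_j^+,u_j^-$, the coordinate $e_j$ gives the second bound. The angle $\alpha$ between $u_j^+$ and $u_j^-$ satisfies $\sin^2\alpha\ge1-\cos\alpha\ge2t^2/3$. This proves (5).

Let $x_n,z_n^j,y_n^j\in\mathbb R^r$ be the blocks of $w_n$ along $e_0,e_j,g_j$. They are independent standard Gaussian vectors. Neuron $n$ acts on the classes of $u_0$ and $u_j^\pm$ through the vectors
$$p_n=x_n+t^2y_n^0,\qquad p_n^{j,\pm}=x_n\pm tz_n^j+t^2y_n^j.$$

### C.2 The Cost of Nearby Classes

**Lemma C.1.** *There are constants $m_1$ and $c_2\in(0,1/2]$ with the following property. Let $r\ge3$, $m_1\le m\le J$, $mt^2\le c_2$ and $D\le c_1mr^2$. With probability at least $3/4$, the star arrangement is not separated.*

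*Proof.* Let $\rho_n=\|x_n\|/\sqrt r$. For $v\in\mathbb R^D$ and sequences of vectors $(a_n),(b_n)$, write
$$[a,b]=\tfrac12\sum_nv_n(a_nb_n^\top+b_na_n^\top),\qquad s=\sum_nv_n,\qquad Z=mr^2\sum_n\rho_n^2v_n^2 .$$

*Step 1: estimates uniform in $v$.* The chi-square lower tail gives
$$\mathbb P\big(\min_n\rho_n^2<1/m\big)\le mr^2(e/m)^{r/2}\le0.01$$
for large $m_1$, uniformly in $r\ge3$. Outside this event, $mr^2\|v\|^2\le mZ$.

Apply Lemma A.2(I), with coefficients $\rho_nv_n$, to the families $(z^j)_{j=1}^m$ and $(y^j)_{j=0}^m$. Apply Lemma A.2(II) to these two families and to the two families $((y^j\pm z^j)/\sqrt2)_{j=1}^m$. The last two applications control $[y^j,z^j]$ by polarization. With probability at least $0.93$, every $v$ satisfies
$$\sum_{j=1}^m\|[x,z^j]\|_F^2\ge Z/4,\qquad \sum_{j=0}^m\|[x,y^j]\|_F^2\le CZ, \tag{6}$$
$$\sum_{j=0}^m\|[y^j,y^j]-sI\|_F^2+\sum_{j=1}^m\Big(\|[z^j,z^j]-sI\|_F^2+\|[y^j,z^j]\|_F^2\Big)\le CmZ. \tag{7}$$

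Put $\omega_n=\|p_n\|^2/\mathbb E\|p_n\|^2-1$, and define $\omega_n'$ in the same way from $p_n^{1,+}$. Each has second moment $2/r$. By (2) and Markov's inequality, with probability at least $0.99$,
$$\sum_n(\omega_n^2+\omega_n'^2)/\rho_n^2\le CD/r. \tag{8}$$

*Step 2: no separator exists.* Assume (6)–(8), and suppose that $v$ separates the class of $u_0$ from the rest. Then $Z>0$, and
$$[p,p]\succ0\succ[p^{j,\pm},p^{j,\pm}].$$
Taking traces gives $s+\sum_nv_n\omega_n>0>s+\sum_nv_n\omega'_n$. Cauchy–Schwarz and (8) now yield $rs^2\le CZ$.

Expand $[p^{j,\pm},p^{j,\pm}]-[p,p]=E_j\pm O_j$, where
$$O_j=2t[x,z^j]+2t^3[y^j,z^j],$$
$$E_j=t^2[z^j,z^j]+2t^2\big([x,y^j]-[x,y^0]\big)+t^4\big([y^j,y^j]-[y^0,y^0]\big).$$
Both $E_j+O_j$ and $E_j-O_j$ are negative definite, so their inner product is positive. That is, $\|O_j\|_F<\|E_j\|_F$.

By (6), (7), $rs^2\le CZ$ and $mt^2\le1$,
$$\sum_{j=1}^m\|E_j\|_F^2\le C(mt^4+m^2t^8)Z\le Cmt^4Z.$$
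Consequently,
$$t^2Z\le\sum_{j=1}^m\|2t[x,z^j]\|_F^2\le2\sum_{j=1}^m\|E_j\|_F^2+8t^6\sum_{j=1}^m\|[y^j,z^j]\|_F^2\le Cmt^4Z.$$
This contradicts $mt^2\le c_2$ when $c_2$ is small. ∎

### C.3 The Cost of Many Classes

Set $\tau^2=t^2+t^4$ for the star arrangement, and $\tau=1$ for the orthogonal one.

**Lemma C.2.** *There is a constant $C_1\ge3$ such that the following holds for either arrangement. If $r\ge3$ and $K\ge C_1D\exp(C_1\tau^2D/r)$, then separation fails with probability at least $3/4$.*

*Proof.* In the star arrangement, $p_n^{j,+}=x_n+\tau\zeta_n^j$. The $\zeta_n^j$ are iid standard Gaussian vectors, independent of all $x_n$ and $p_n$. The orthogonal arrangement has the same description for one target class and $J$ others, with $x_n=0$ and $p_n$ standard Gaussian. Define
$$h_n=\|x_n\|^2+\tau^2r,\qquad \lambda=\frac{\mathbb Eh_n}{\mathbb E\|p_n\|^2},\qquad \Delta_n=\lambda\|p_n\|^2-h_n,\qquad \beta_n=\sqrt{\frac{\lambda\|p_n\|^2}{h_n}}.$$

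In the star arrangement, $1\le\lambda\le1+t^2$, and $\Delta_n$ is the centered version of
$$(\lambda-1)\|x_n\|^2+2\lambda t^2\langle x_n,y_n^0\rangle+\lambda t^4\|y_n^0\|^2 .$$
In the orthogonal arrangement, $\lambda=1$ and $\Delta_n=\|p_n\|^2-r$. In both cases $\mathbb E\Delta_n^2\le C\tau^4r$. By (2) and Markov's inequality, with probability at least $0.9$,
$$\sum_n\frac{\Delta_n^2}{\tau^2r\|p_n\|^2}\le\frac{C\tau^2D}r. \tag{9}$$
Condition on values of $(x_n,p_n)_n$ that satisfy (9).

*Step 1: a change of measure.* Draw independent test vectors $a_j\sim\mathcal N(0,I_r)$. The preactivation vectors
$$\xi^j=\big(\langle a_j,x_n+\tau\zeta_n^j\rangle\big)_{n\le D},\qquad 1\le j\le J,$$
are iid. Call their law $\mu$, and let $\nu$ be the law of $(\beta_n\xi^1_n)_n$.

Given $a_1$, both laws are products of Gaussians. Convexity of relative entropy and the Gaussian formula give
$$\mathrm{KL}(\nu\|\mu)\le\frac12\sum_n\Big[\beta_n^2-1-\log\beta_n^2+(\beta_n-1)^2\frac{\|x_n\|^2}{\tau^2r}\Big].$$
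For $\beta>0$, both $\beta^2-1-\log\beta^2$ and $(\beta-1)^2$ are at most $(\beta^2-1)^2/\beta^2$. The $n$th bracket is therefore at most
$$\frac{(\beta_n^2-1)^2}{\beta_n^2}\cdot\frac{h_n}{\tau^2r}=\frac{\Delta_n^2}{\lambda\tau^2r\|p_n\|^2}.$$
By (9), $\mathrm{KL}(\nu\|\mu)\le C\tau^2D/r$.

*Step 2: every candidate makes an error.* Let $v$ be positive on the target class, so that $\sum_nv_np_np_n^\top\succ0$. Put $\mathcal F_v=\{\xi:\sum_nv_n\xi_n^2\ge0\}$.

Under $\nu$, the sum $\sum_nv_n\xi_n^2$ is a Gaussian polynomial of degree at most $4$. Its mean is
$$\sum_nv_n\beta_n^2h_n=\lambda\sum_nv_n\|p_n\|^2>0.$$
Thus $\nu(\mathcal F_v)\ge c_0$ by (1). The standard inequality $\nu(\mathcal F)\log(1/\mu(\mathcal F))\le\mathrm{KL}(\nu\|\mu)+\log2$ gives
$$\mu(\mathcal F_v)\ge\eta:=c\exp(-C\tau^2D/r).$$

The sets $\mathcal F_v$ are homogeneous halfspaces in the coordinates $\xi_n^2$, so their VC dimension is at most $D$. For large $C_1$, we have $J\ge CD/\eta^2$. By (F5), with conditional probability at least $0.9$, every such $\mathcal F_v$ contains some $\xi^j$. Then $v$ is nonnegative at a nonzero point of another class. The overall failure probability is at least $0.81$. ∎

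### C.4 Final Result

Let $\ell=\log(1+\gamma K)$ and $\kappa=\min\{K,1/\gamma\}$. Let $C_2$ be a sufficiently large constant.

**Case 1: $\ell>r$.** Here $\Psi\le2r\ell/\gamma$ and $e^\ell\le2\gamma K$. Use the star arrangement with $t^2=3\gamma$ if $\gamma\le1/3$, and the orthogonal arrangement otherwise. The angle conditions hold, and $\tau^2\le6\gamma$. For $D\le c\Psi$ with $c$ small,
$$C_1De^{C_1\tau^2D/r}\le\frac{2cC_1\ell^2}\gamma e^{12cC_1\ell}\le\frac{e^\ell}{2\gamma}\le K.$$
Lemma C.2 applies.

**Case 2: $\ell\le r$ and $\kappa>C_2$.** Here $\Psi\le2\kappa r^2$. Use the star arrangement with $t^2=3/\kappa\ge3\gamma$. The angle conditions hold by (5). The choice $m=\lfloor c_2\kappa/3\rfloor$ satisfies $m_1\le m\le J$ and $mt^2\le c_2$. Since $c_1mr^2\ge c\Psi$, Lemma C.1 applies.

**Case 3: $\ell\le r$ and $\kappa\le C_2$.** Here $\Psi\le2C_2r^2$. Use the orthogonal arrangement. If $r<r_0$, the assertion is vacuous for small $c$.

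Otherwise, apply (F4) to the blocks $x_n,x_n'$ of two classes. With probability at least $0.8$, there are $A,A'\succeq0$ with $x_n^\top Ax_n=x_n'^\top A'x_n'=1$ for all $n$. A separator would give
$$0<\Big\langle A,\sum_nv_nx_nx_n^\top\Big\rangle=\sum_nv_n=\Big\langle A',\sum_nv_nx_n'x_n'^\top\Big\rangle<0,$$
which is impossible. ∎

## Appendix D. Proof of Theorem 3.3

### D.1 The Upper Bound

A Gaussian matrix $\Pi\in\mathbb R^{2r\times d}$ is almost surely injective on every $\mathcal S_j+\mathcal S_k$. The form
$$q_k(x)=\operatorname{dist}(\Pi x,\Pi\mathcal S_k)^2$$
is a sum of $r$ squares of linear forms. It vanishes on $\mathcal S_k$ and is positive definite on every other class. For any $j\ne k$ and small $\varepsilon>0$, the form $\varepsilon q_j-q_k$ separates class $k$. This uses $Kr$ neurons in total.

Alternatively, choose $r(2r+1)$ linear forms on $\mathbb R^{2r}$ whose squares span all quadratic forms. Composed with $\Pi$, their squares span every $q_k$. This proves (a).

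### D.2 Reduction to the Quadratic Activation

**Lemma D.1.** *Let $\mathcal S,\mathcal S'$ be $r$-dimensional subspaces. Suppose that $g(x)=\sum_ng_n(\langle w_n,x\rangle)$, with each $g_n$ continuous, is positive on $\mathcal S\setminus\{0\}$ and negative on $\mathcal S'\setminus\{0\}$. Then some form $\sum_nv_n\langle w_n,x\rangle^2$ has the same property.*

*Proof.* Otherwise, factor the matrices from Lemma A.1 as $A=FF^\top$ and $B=F'F'^\top$. Here $F,F'\in\mathbb R^{d\times r}$ have ranges in $\mathcal S,\mathcal S'$, and they are not both zero. They satisfy $\|F^\top w_n\|=\|F'^\top w_n\|$ for every $n$.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^r$. Then $\langle w_n,F\omega\rangle$ and $\langle w_n,F'\omega\rangle$ have the same law, so
$$\mathbb Eg(F\omega)=\mathbb Eg(F'\omega).$$
Continuity forces $g(0)=0$. The left side is thus nonnegative and the right side is nonpositive. At least one is nonzero, a contradiction. ∎

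An output bias can be absorbed into $g_1$, so the lemma covers affine classifiers.

### D.3 An Intermediate Value Theorem for Subspaces

For $M\in\mathrm{Sym}_{2r}$ and $X\in\mathrm{Sym}_r$, define
$$U(X)=\begin{pmatrix}I\\X\end{pmatrix},\qquad R_M(X)=U(X)^\top MU(X),\qquad T_M(X)=M_{21}+M_{22}X.$$
The derivative of $R_M$ at $X$ is $\Delta\mapsto T_M(X)^\top\Delta+\Delta T_M(X)$.

**Lemma D.2.** *Let $\Sigma\in\mathrm{Sym}_r$ and $h>0$, and suppose that $R_M(\Sigma-hI)\prec0\prec R_M(\Sigma+hI)$. Then there is $X\in\mathrm{Sym}_r$ such that $\|X-\Sigma\|<h$, $R_M(X)=0$, and $T_M(X)$ is positive stable.*

*Proof.* Put $U_\pm=U(\Sigma\pm hI)$, and set
$$A=U_+^\top MU_+\succ0,\qquad B=-U_-^\top MU_-\succ0,\qquad F=U_+^\top MU_-.$$
By (F6), some $G\succ0$ solves $GAG+GF+F^\top G=B$. Let
$$X=\Sigma+h(G-I)(G+I)^{-1}.$$
This matrix is symmetric, and $\|X-\Sigma\|<h$. Moreover, $U(X)(I+G)=U_+G+U_-$. Hence
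$$(I+G)R_M(X)(I+G)=GAG+GF+F^\top G-B=0.$$

Computing $(U_+-U_-)^\top M(U_+G+U_-)$ in two ways gives
$$2h\,T_M(X)(I+G)=AG+F-F^\top G+B=(I+G)(AG+F).$$
So $2hT_M(X)$ is similar to $AG+F$. The latter is positive stable by (F6), because
$$(AG+F)^\top G+G(AG+F)=B+GAG\succ0.\qquad∎$$

### D.4 A Family of Well-Separated Arrangements

Let $m=\min\{\lfloor K/2\rfloor,r\}$ and $N=mr(r+1)/2$.

There are isometries $V_1,\dots,V_m:\mathbb R^{2r}\to\mathbb R^{400r}$ with $\|V_i^\top V_j\|\le1/2$ for $i\ne j$. Indeed, choose them independently and uniformly. Spherical concentration and $1/4$-nets bound the probability of failure by $r^2\,9^{4r}e^{-400r/32}<1$.

Let $L$ be a positive integer, to be fixed as an absolute constant. Let $\mathcal G$ be the set of symmetric $r\times r$ integer matrices with entries in $[-L,L]$ and operator norm at most $C_3L\sqrt r$. A uniformly random symmetric matrix with such entries has expected norm at most $CL\sqrt r$. For a suitable $C_3$ independent of $L$, Markov's inequality gives
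$$|\mathcal G^m|\ge2^{-m}(2L+1)^N. \tag{10}$$

Put $\tilde V_i=V_i\operatorname{diag}\big(I,\,I/(L\sqrt r)\big)$. For $\boldsymbol\Sigma=(\Sigma_1,\dots,\Sigma_m)\in\mathcal G^m$, define the classes
$$\mathcal S_i^\pm=\operatorname{range}\big(\tilde V_i\,U(\Sigma_i\pm\sqrt r\,I)\big).$$
Place the remaining $K-2m$ classes in new, mutually orthogonal coordinates.

Classes with different indices $i$ make an angle of at least $\pi/3$. Diagonalizing $\Sigma_i$ shows that the principal angles between $\mathcal S_i^+$ and $\mathcal S_i^-$ are angles between planar lines of slopes $\lambda\pm1/L$, where $|\lambda|\le C_3$. Their sines are at least $2/\big(L(1+(C_3+1)^2)\big)$. Thus $\theta\ge\theta_0$, where $\theta_0>0$ depends only on $L$.

### D.5 Counting the Arrangements That a Narrow Layer Separates

Let $D=\lfloor N/(802r)\rfloor$, and assume that $D\ge1$. Suppose that, for every $\boldsymbol\Sigma\in\mathcal G^m$, some layer of width at most $D$ separates $\mathcal S_i^+$ from $\mathcal S_i^-$ for each $i$. We derive a contradiction.

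Restrict each layer to $\mathbb R^{400r}$ and pad it to width $D$. For $W\in\mathbb R^{D\times400r}$ and $v_1,\dots,v_m\in\mathbb R^D$, set
$$M_i=\tilde V_i^\top W^\top\operatorname{diag}(v_i)W\tilde V_i.$$
The number of parameters in $(W,v_1,\dots,v_m)$ is $P=D(400r+m)\le N/2$.

**The variety.** Introduce symmetric matrices $X_i$ and lower triangular matrices $Y_i$, all of size $r\times r$, and write $T_i=T_{M_i}(X_i)$. Let $\mathcal Z\subset\mathbb R^{P+2N}$ be the set of tuples $(W,(v_i,X_i,Y_i)_{i\le m})$ satisfying
$$R_{M_i}(X_i)=0,\qquad T_i^\top Y_iY_i^\top+Y_iY_i^\top T_i=I\qquad(1\le i\le m). \tag{11}$$
These are $2N$ equations of degree at most $6$. They do not depend on $\boldsymbol\Sigma$.

By Lemmas D.1 and D.2, (F6), and the Cholesky factorization, each $\boldsymbol\Sigma\in\mathcal G^m$ gives a point of $\mathcal Z$ with
$$\|X_i-\Sigma_i\|<\sqrt r\qquad(1\le i\le m). \tag{12}$$

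**Its dimension.** At every point of $\mathcal Z$, the matrix $Y_i$ is invertible. Indeed, $Y_i^\top u=0$ and (11) imply $\|u\|^2=0$. By (F6), $T_i$ is positive stable, and $\Delta\mapsto T_i^\top\Delta+\Delta T_i$ is invertible.

The map $Y\mapsto YY^\top$ on lower triangular matrices also has invertible derivative at $Y_i$. If $\dot Y$ lies in its kernel, then $Y_i^{-1}\dot Y$ is both lower triangular and skew-symmetric, so it is zero.

The Jacobian of (11) in the variables $(X_i,Y_i)_i$ is therefore block triangular and invertible. By the implicit function theorem, $\mathcal Z$ has real dimension $P$.

**The count.** View $(X_i)_i$ and $\boldsymbol\Sigma$ as vectors of $N$ upper triangular entries. Define $\hat X\in\mathbb Z^N$ by clipping each entry of $(X_i)_i$ to $[-L,L]$ and rounding down. This vector is determined by the signs of the $s=(2L+1)N$ polynomials $(X_i)_{ab}-k$, where $k\in\{-L,\dots,L\}$.

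Since $P\le N/2$, we have $\sum_{j\le P}\binom sj\le(2es/N)^{N/2}$. By (F7), the number of values of $\hat X$ on $\mathcal Z$ is at most
$$11^{5N/2}\,2^N\big(2e(2L+1)\big)^{N/2}\le C^N(2L+1)^{N/2}.$$

By (12), $\sum_i\|X_i-\Sigma_i\|_F^2\le mr^2\le2N$. Hence $\|\hat X-\boldsymbol\Sigma\|_1\le N+\sqrt2N\le3N$. An $\ell_1$ ball of radius $3N$ about an integer point contains at most $2^N\binom{4N}N\le32^N$ integer points. Together with (10), this gives
$$2^{-m}(2L+1)^N\le(32C)^N(2L+1)^{N/2}.$$
Here $m\le N$, and $C$ does not depend on $L$. The inequality is false once $L$ is a sufficiently large absolute constant. Fixing such an $L$ also fixes $\theta_0$.

### D.6 Final Result

Some arrangement in the family requires width greater than $N/(802r)$, even for pairwise separation. If $\lfloor N/(802r)\rfloor=0$, this holds trivially. Since $m\ge\min\{K,r\}/3$, the required width exceeds
$$\frac{m(r+1)}{1604}\ge\frac{r\min\{K,r\}}{5000}.$$
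This proves (b). ∎
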